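\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf 1}
\title{A Constant Fraction of Corrupted Gradients\\ Rules Out Nesterov's Rate for Deterministic Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks how fast a smooth convex function can be minimized when an adversary replaces at most $q$ of $T$ gradients. Jiang, Bai and Li bound the error of clipped SGD by an optimization term of order $LR^2q/T$ plus a statistical term, and their lower bounds concern only the latter. We prove that the optimization term cannot be reduced to the accelerated rate $LR^2/T^2$. Even without noise, every deterministic first-order algorithm has worst-case error $\Omega(LR^2T^{-2}\log(2+q\log T/T))$. This is $\Omega(LR^2\log\log T/T^2)$ for every fixed positive fraction of replacements. Hence the complexity $O(\sqrt{LR^2/\varepsilon}+q)$ is unattainable: keeping the optimal clean complexity costs $\Omega(\log(LR^2/\varepsilon))$ queries per replacement. A complementary upper bound shows that the exponent $2$ in our lower bound cannot be decreased.
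\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}
\min_{x\in\R^d}f(x),
\end{equation}
where $f$ is convex and $L$-smooth, and up to $q$ of the $T$ oracle replies are arbitrary. Under heavy-tailed noise, last-iterate guarantees for clipped SGD were obtained by \citet{jiang} and \citet{liu}. Theorem~4 of \citet{jiang} also allows $q$ replacements. For noise with $p$-th moment at most $\sigma^p$, it gives, with probability $1-\delta$, an error of order
\begin{equation}\label{eq:source}
LR^2\frac{\ell+q}{T}+\sigma R\Bigl(\frac{\ell+q}{T}\Bigr)^{(p-1)/p},\qquad \ell=\log\frac8\delta.
\end{equation}
Their lower bounds match the second term, but vanish when $\sigma=0$. For the first term, the only obstruction we know of is the classical $\Omega(LR^2/T^2)$ bound \citep{ny,drori}, which ignores the replacements and is attained when $q=0$ \citep{nesterov}.

It is natural to hope that the first term of \eqref{eq:source} can be replaced by $LR^2/T^2$ once $q/T$ is below a small constant. Comparable statements are true elsewhere. Binary search with $q$ lies takes $O(\log n+q)$ comparisons \citep{rivest}, and interactive protocols withstand a constant fraction of errors with constant overhead \citep{schulman}. Existing negative results for inexact gradients do not decide the question. \citet{devolder} perturb every reply, while \citet{gosgens} bound the total squared perturbation and treat nonsmooth objectives. Here all but $q$ replies are exact, so a suspicious reply can be checked by asking again.

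We show that the hope is false for every deterministic algorithm, whatever its memory or computing power. Nesterov's rate is lost as soon as $q\log T/T\to\infty$. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering\small
\caption{Worst-case error divided by $LR^2$, with $\sigma=0$ and $q\ge1$ replacements.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Result & Objective error & Range\\
\midrule
Clipped SGD \citep{jiang} & $O(q/T)$ & $q\le T$\\
Nesterov's method with majority votes & $O(q^2/T^2)$ & $q\le T$\\
Proposition~\ref{prop:upper}, any $\chi\in(1,2)$ & $O_\chi(T^{-\chi})$ & $q\le\eta_\chi T$\\
\midrule
Classical lower bound & $\Omega(T^{-2})$ & $q\le T$\\
Theorem~\ref{thm:main} & $\Omega\bigl(T^{-2}\log(2+q\log T/T)\bigr)$ & $q\le T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower bound}
We work under two assumptions.

\begin{assumption}\label{ass:f}
The function $f:\R^d\to\R$ is convex, its gradient is $L$-Lipschitz, and it attains its minimum $f^\star$ at a point of norm at most $R$.
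\end{assumption}

\begin{assumption}\label{ass:oracle}
In all but at most $q$ rounds, the reply to the query $x_t$ is $(f(x_t),\nabla f(x_t))$. The other replies are arbitrary.
\end{assumption}

\noindent An algorithm is deterministic if its queries and its output are functions of the earlier replies. It may know $L,R,T,q$, and it need not stay in the span of the gradients.

\begin{theorem}\label{thm:main}
There is a universal constant $c_0>0$ with the following property. Fix $L,R>0$ and integers $1\le q\le T$ and $d\ge10T$. For every deterministic algorithm with at most $T$ queries, there are a function and a sequence of replies satisfying Assumptions~\ref{ass:f} and \ref{ass:oracle} on which its output $\widehat x$ obeys
\begin{equation}\label{eq:main}
f(\widehat x)-f^\star\ge c_0\,\frac{LR^2}{T^2}\,\log\Bigl(2+\frac{q\log T}{T}\Bigr).
\end{equation}
\end{theorem}

If $q=\lceil\eta T\rceil$ for a fixed $\eta\in(0,1]$, the right-hand side has order $LR^2\log\log T/T^2$ as $T\to\infty$. Exact gradients satisfy the noise condition of \citet{jiang} for every $\sigma\ge0$. Moreover, the replaced rounds and their contents can be fixed before the run, so the adversary is causal. The theorem therefore applies in their model.

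\begin{corollary}\label{cor}
Write $\kappa=LR^2/\varepsilon$, and let $C\ge1$ and $\psi(\kappa)\ge1$. Suppose that, for all $\kappa\ge2$, $q$, and $d$, some deterministic algorithm guarantees error at most $\varepsilon$ within $C\sqrt\kappa+q\,\psi(\kappa)$ queries. Then $\psi(\kappa)\ge c_C\log\kappa$, where $c_C>0$ depends only on $C$.
\end{corollary}

These statements are asymptotic, and the constant $c_0$ in our proof is small. The hard function is built adaptively, so the proof does not cover randomized algorithms.

\section{A resisting oracle with retractions}\label{sec:oracle}
We start from the familiar resisting oracle that smooths a maximum of affine pieces \citep{ny,guzman,drori}. Suppose the offsets of the pieces span a range $\Delta$, and a vector $\theta$ has inner product at least $1$ with every slope. The resulting lower bound has order $LR^2/(\Delta\norm\theta^2)$. Classically, both $\Delta$ and $\norm\theta^2$ have order $T$.

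Our modification adds to each slope a vertex of a simplex centered at the origin. No direction decreases all the vertices. However, once the replies that rely on a few vertices are retracted, one short vector serves all the others. The algorithm can prevent this by eliciting slopes that average many vertices. The oracle therefore gives such averages a bonus, and gradually trades the bonus for new orthogonal directions. We do this on $J$ time scales simultaneously. A single query can perform only a bounded total amount of averaging across the scales. This will give $\norm\theta^2=O(T/J^2)$, while $\Delta=O(JT)$.

\subsection{Windows and cuts}
Assume $q\log_2T\ge75T$, and set
\begin{equation}\label{eq:par}
m=\lceil14T/q\rceil,\qquad n_j=2^{5^jm},\qquad J=\max\{j:n_j\le T\},\qquad N=n_J\lceil T/n_J\rceil.
\end{equation}
Then $14\le m\le15T/q$, $J\ge1$, and $T\le N\le2T$. We pad the algorithm with dummy queries until it has made $N$.

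For $0\le j\le J$, partition $[N]$ into intervals of length $n_j$, called \emph{windows of level $j$}. Let $W$ have level $j\ge1$. The windows of level $j-1$ inside $W$ are its \emph{blocks}. A \emph{cut} $k$ of $W$ is a boundary between consecutive blocks. It splits $W$ into an earlier part $W_k^-$ and a later part $W_k^+$. For a measure $\omega$ on $[N]$, define
\[
E_k(\omega)=\min\{\omega(W_k^-),\omega(W_k^+)\},\qquad \tau_k=\max W_k^-.
\]
The cut carries a \emph{reserve} $c_k$, initially $\bar c_k=n_{j-1}$, and a \emph{rate} $\beta_k=j/192$. Cuts of level $j$ lie at distinct multiples of $n_{j-1}$, so
\begin{equation}\label{eq:P}
P_t:=(2J+1)t+\sum_{k:\,\tau_k<t}\bar c_k\le(3J+1)t.
\end{equation}

\subsection{Pieces and replies}
A \emph{piece} is a triple $a=(g_a,\phi_a,\omega_a)$. It represents the affine function $\ip{g_a}{\cdot}-\phi_a$, and $\omega_a$ is a probability measure on $[N]$ used for bookkeeping. For a distribution $\mu$ on pieces, let $g_\mu,\phi_\mu,\omega_\mu$ be the averages of the three entries, and put
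\[
\Gamma_k(\mu)=E_k(\omega_\mu)-\sum_a\mu_aE_k(\omega_a).
\]
Since $E_k$ is concave, $\Gamma_k$ is nonnegative and concave. It vanishes on point masses.

Algorithm~\ref{alg} maintains a \emph{pool} of pieces, initially empty. A \emph{new vector} is a unit vector orthogonal to all queries received so far and to all earlier new vectors. In round $t$, let $K_t$ be the set of cuts $k$ that belong to windows containing $t$ and have $c_k\ge\beta_k$. The oracle solves
\begin{equation}\label{eq:saddle}
\max_\mu\min_\pi\Bigl\{\ip{g_\mu}{x_t}-\tfrac12\norm{g_\mu}^2-\phi_\mu+\sum_k(c_k-\beta_k\pi_k)\Gamma_k(\mu)\Bigr\}.
\end{equation}
Here $\mu$ is a distribution on the pool, and $\pi\ge0$ is supported on $K_t$ with $\sum_k\pi_k\le1$. The objective is continuous, concave in $\mu$, and affine in $\pi$. Both domains are compact and convex, so the minimax theorem provides a saddle point.

\begin{algorithm}[h]
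\caption{The oracle in round $t$, after receiving $x_t$}\label{alg}
\begin{algorithmic}[1]
\State For each window $W$ of level $j\ge1$ that begins at $t$, choose $d_j=n_{j-1}^2$ new vectors $v_{W,i}$, and set $u_{W,i}=v_{W,i}-d_j^{-1}\sum_{i'}v_{W,i'}$.
\State For each of the $J$ windows $W\ni t$ of positive level, choose $i(W,t)\in\arg\max_i\ip{u_{W,i}}{x_t}$.
\State Choose a new vector $e_t$. With $\delta_t$ the point mass at $t$, add to the pool the \emph{main piece}
\[a_t=\Bigl(e_t+\sum_{W\ni t}u_{W,i(W,t)},\ P_t,\ \delta_t\Bigr).\]
\State Take a saddle point $(\mu^t,\pi^t)$ of \eqref{eq:saddle}, and set $s_t=\sum_k\beta_k\pi^t_k\Gamma_k(\mu^t)$.
\State Choose a new vector $w_t$. Add to the pool the \emph{reply piece}
\[b_t=\Bigl(g_{\mu^t}+\sqrt{s_t}\,w_t,\ \phi_{\mu^t}-\sum_kc_k\Gamma_k(\mu^t),\ \omega_{\mu^t}\Bigr).\]
\State Replace each $c_k$ by $c_k-\beta_k\pi_k^t$.
\State Set $y_t=x_t-g_{b_t}$ and $h_t=\ip{g_{b_t}}{y_t}-\phi_{b_t}$. Reply with $(h_t+\frac12\norm{g_{b_t}}^2,\ g_{b_t})$.
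\State For each window of positive level that ends at $t$, remove from the pool the pieces that violate \eqref{eq:keep} in Lemma~\ref{lem:retract}.
\end{algorithmic}
\end{algorithm}

The removed reply pieces will be the corrupted replies. Appendix~\ref{app:main} shows that there are at most $q$ of them, and that one hard function explains all the others.

\section{A complementary upper bound}
The next proposition explains why Theorem~\ref{thm:main} cannot gain a fixed power of $T$. It combines accelerated proximal steps \citep{guler,catalyst} with the verify-and-repeat principle of interactive coding. We include it to calibrate the lower bound and claim no priority for it.

\begin{proposition}\label{prop:upper}
Under Assumptions~\ref{ass:f} and \ref{ass:oracle}, fix $\chi\in(1,2)$ and $\kappa=LR^2/\varepsilon\ge1$. A deterministic algorithm that uses only gradients attains error at most $\varepsilon$ within $C_\chi(\kappa^{1/\chi}+q)$ queries, where $C_\chi$ depends only on $\chi$.
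\end{proposition}

Thus, with $\eta_\chi=1/(2C_\chi)$, the rate $T^{-\chi}$ survives a fraction $\eta_\chi$ of replacements. The rate $T^{-2}$ survives no positive fraction. The exact order between these two statements remains open.

\appendix
\section{Useful lemmas}
The first lemma collects standard properties of the Moreau envelope \citep{moreau}.

\begin{lemma}\label{lem:moreau}
Let $h:\R^d\to\R$ be convex and $f(x)=\min_y\{h(y)+\frac12\norm{x-y}^2\}$. Then $f$ is convex and $1$-smooth, and has the same minimizers and minimum value as $h$. If $g\in\partial h(y)$, then $\nabla f(y+g)=g$ and $f(y+g)=h(y)+\frac12\norm g^2$.
\end{lemma}

The second lemma spreads an exceptional event over many scales, as in the weak law for the St.~Petersburg game.

\begin{lemma}\label{lem:random}
Let $n=2^M$ for an integer $M\ge1$. Draw $\rho$ uniformly from $\{2^{-l}/n:1\le l\le M\}$, and then draw a uniform subset $B\subseteq[n^2]$ of size $\rho n^2$. For every $S\subseteq[n^2]$ with $|S|\le n$ and every nonnegative measure $\xi$ on $[n^2]$,
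\[
\Prob\bigl\{B\cap S=\varnothing,\ \xi(B)\le2\rho\,\xi([n^2])\bigr\}\ge1-5/M.
\]
\end{lemma}
\begin{proof}
A union bound gives $\Prob\{B\cap S\ne\varnothing\}\le n\,\mathbb E\rho\le1/M$. We may assume that $\xi$ has total mass $1$.

Condition on $\rho$. The probability that $B$ contains an index with $\xi_i>\rho$ is at most $\sum_{\xi_i>\rho}\rho$. The sum $\sum_{\xi_i\le\rho}\xi_i\ind_B(i)$ has mean at most $\rho$. Its variance is at most $\rho\sum_{\xi_i\le\rho}\xi_i^2$, because the indicators are negatively correlated. Chebyshev's inequality yields
\[
\Prob\{\xi(B)>2\rho\mid\rho\}\le\sum_{i:\,\xi_i>0}\xi_i\min\{\rho/\xi_i,\ \xi_i/\rho\}.
\]
For each $i$, the minimum sums to at most $4$ over all dyadic $\rho$. Averaging over $\rho$ therefore gives at most $4/M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
If $q\log_2T<75T$, the logarithm in \eqref{eq:main} is bounded. The claim then follows from the $\Omega(LR^2/T^2)$ lower bound for deterministic algorithms with an exact oracle, valid for $d\ge T+1$ \citep{drori}.

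Otherwise, use the notation of Section~\ref{sec:oracle} and put
\begin{equation}\label{eq:const}
A=40000,\qquad\Delta=4(J+1)N,\qquad H=2\Delta+1,\qquad R_0=\frac{H\sqrt{(A+1)N}}{J+1}.
\end{equation}
These numbers depend only on $T$ and $q$. By the rescaling $f\mapsto L(R/R_0)^2f(R_0\,\cdot/R)$, it suffices to treat $L=1$ and $R=R_0$.

There are $N\sum_jd_j/n_j\le N$ vectors $v_{W,i}$. Together with the queries, the $e_t$, the $w_t$, the output, and one last new vector, we need at most $4N+2\le10T$ dimensions.

Note that $\norm{u_{W,i}}\le1$, $\sum_iu_{W,i}=0$, and $0\le c_k\le\bar c_k$ throughout. By induction, a piece $a$ created in round $t$ has $\omega_a$ supported on $[t]$, and
\begin{equation}\label{eq:structure}
g_a=\sum_{r\le t}\omega_a(r)\,g_{a_r}+(\text{a nonnegative combination of }w_1,\dots,w_t).
\end{equation}

\subsection{Consistency of the replies}
Let $\mathcal A_r$ consist of the pieces in the pool at line~4 of round $r$ and all pieces created afterwards, whether or not they are later removed.

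\begin{lemma}\label{lem:consistent}
For each round $r$ and each $a\in\mathcal A_r$, we have $\ip{g_a}{y_r}-\phi_a\le h_r$. Moreover, $h_r\ge-\Delta$, and every piece has $\phi_a\ge0$.
\end{lemma}
\begin{proof}
We prove a stronger invariant. From line~7 of round $r$ onwards, every distribution $\nu$ on the pieces of $\mathcal A_r$ created so far satisfies
\begin{equation}\label{eq:inv}
Q_r(\nu):=\ip{g_\nu}{y_r}-\phi_\nu+\sum_kc_k\Gamma_k(\nu)\le h_r,
\end{equation}
where the $c_k$ are the current reserves. Point masses then give the first claim. Lowering a reserve preserves \eqref{eq:inv}, so we only need to check its start and the two kinds of insertion.

\emph{Inserting $b_t$.} Write $\mu=\mu^t$, and let $c$ and $c'$ be the reserves before and after line~6. Suppose $\nu$ gives mass $\alpha$ to $b_t$, and obtain $\tilde\nu$ by replacing this mass with $\alpha\mu$. Then $\omega_\nu=\omega_{\tilde\nu}$ and
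\begin{equation}\label{eq:swap}
g_\nu=g_{\tilde\nu}+\alpha\sqrt{s_t}\,w_t,\qquad
\phi_\nu=\phi_{\tilde\nu}-\alpha\sum_kc_k\Gamma_k(\mu),\qquad
\Gamma_k(\nu)=\Gamma_k(\tilde\nu)-\alpha\Gamma_k(\mu).
\end{equation}
For $r<t$ we have $w_t\perp y_r$. Hence $Q_r(\nu)=Q_r(\tilde\nu)\le h_r$ with the reserves $c$.

\emph{Starting the invariant at $r=t$.} Let $\bar y=x_t-g_\mu$, so that $y_t=\bar y-\sqrt{s_t}\,w_t$. Then
\[
\ip{g_\nu}{y_t}=\ip{g_{\tilde\nu}}{\bar y}-\alpha s_t,\qquad \sum_k(c_k-c_k')\Gamma_k(\mu)=s_t.
\]
With the reserves $c'$, these identities and \eqref{eq:swap} give
\[
Q_t(\nu)=\ip{g_{\tilde\nu}}{\bar y}-\phi_{\tilde\nu}+\sum_kc_k'\Gamma_k(\tilde\nu).
\]
Up to a constant, the right-hand side is the objective of \eqref{eq:saddle} at $\pi^t$ with its quadratic term linearized at $\mu$. It is concave, so first-order optimality shows that it is maximized at $\tilde\nu=\mu$. This choice corresponds to the point mass at $b_t$, where $Q_t=h_t$.

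\emph{Inserting $a_t$ for $t>r$.} Suppose $\nu$ gives mass $\alpha$ to $a_t$, and obtain $\tilde\nu$ by moving this mass to $a_r\in\mathcal A_r$. Since $E_k$ vanishes on point masses,
\[
\Gamma_k(\nu)-\Gamma_k(\tilde\nu)=E_k(\omega_\nu)-E_k(\omega_{\tilde\nu})\le\alpha\,\ind_{\{r\le\tau_k<t\}}.
\]
Indeed, the difference is always at most $\alpha$. If $\tau_k\ge t$, both terms vanish. If $\tau_k<r$, the two measures agree on $W_k^-$, and $t\in W_k^+$ implies $r\in W_k^+$.

Let $M_j=\max_i\ip{u_{W,i}}{x_r}\ge0$, where $W$ is the window of level $j$ containing $r$. By \eqref{eq:structure}, $|\ip{u_{W,i}}{g_{b_r}}|\le1$ and $|\ip{e_r}{y_r}|\le1$. New vectors chosen after round $r$ are orthogonal to $y_r$. Therefore
\begin{equation}\label{eq:scores}
\ip{g_{a_r}}{y_r}\ge\sum_{j=1}^JM_j-J-1,\qquad\ip{g_{a_t}}{y_r}\le\sum_{j=1}^JM_j+J.
\end{equation}
Using \eqref{eq:P}, we obtain
\[
Q_r(\nu)-Q_r(\tilde\nu)\le\alpha\Bigl(2J+1-(P_t-P_r)+\sum_{k:\,r\le\tau_k<t}\bar c_k\Bigr)\le0.
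\]
This proves \eqref{eq:inv}.

Applying \eqref{eq:inv} to $a_r$ and using \eqref{eq:scores} gives $h_r\ge-J-1-P_r\ge-\Delta$. Finally, the inequality $-\phi_\nu+\sum_kc_k\Gamma_k(\nu)\le0$ holds when $a_1$ is the only piece. Both insertion arguments preserve it, with $0$ in place of $y_r$ and $a_1$ in place of $a_r$. Thus $\phi_a\ge0$ for every piece.
\end{proof}

\subsection{Averaging costs and retractions}
For $1\le j\le J$, define
\[
\gamma_{t,j}=\max\{\Gamma_k(\mu^t):k\in K_t\text{ has level }j\},\qquad
\pi_{t,j}=\sum_{k\text{ of level }j}\pi_k^t,
\]
where an empty maximum is $0$. These quantities satisfy
\begin{equation}\label{eq:budget}
s_t\ge\frac{j}{192}\gamma_{t,j},\qquad\sum_{j=1}^J\pi_{t,j}\le1,\qquad\sum_{j=1}^J\gamma_{t,j}\le1.
\end{equation}
The first inequality holds because $\pi^t$ maximizes $\sum_k\beta_k\pi_k\Gamma_k(\mu^t)$, and the second is the constraint on $\pi^t$.

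For the third, let $W_j$ be the window of level $j$ containing $t$. A cut of $W_j$ with $\tau_k\ge t$ has $E_k(\omega_{\mu^t})=0$. Any other cut of $W_j$ has its earlier part inside $W_j\setminus W_{j-1}$. Hence $\gamma_{t,j}\le\omega_{\mu^t}(W_j\setminus W_{j-1})$, and these sets are disjoint.

Now fix a window $W$ of level $j\ge1$. Call a cut of $W$ \emph{exhausted} if $c_k<\beta_k$ after line~6 of the last round of $W$. Let $D_W$ be the union of the blocks adjacent to an exhausted cut, and set
\[
\zeta_W=\sum_{t\in W:\,s_t>0}\frac{\gamma_{t,j}}{\sqrt{s_t}}\,w_t.
\]
An exhausted cut has lost at least $n_{j-1}/2$ of its reserve, and it touches two blocks of length $n_{j-1}$. Together with \eqref{eq:budget}, this gives
\begin{equation}\label{eq:costs}
|D_W|\le\frac j{48}\sum_{t\in W}\pi_{t,j},\qquad\norm{\zeta_W}^2\le\frac{192}j\sum_{t\in W}\gamma_{t,j}.
\end{equation}

\begin{lemma}\label{lem:block}
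For every piece $a$ created by the end of $W$, there is a block $I_a$ of $W$ such that
\[
\omega_a(W\setminus I_a)\le\omega_a(D_W)+2\ip{g_a}{\zeta_W}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:structure}, $\ip{g_a}{\zeta_W}\ge0$. Let $k$ be a cut of $W$ that is not exhausted, so that $k\in K_t$ for all $t\in W$. We claim that $\ip{g_a}{\zeta_W}\ge E_k(\omega_a)$. Both sides vanish for main pieces and for pieces created before $W$. For $t\in W$, induction gives
\[
\ip{g_{b_t}}{\zeta_W}=\sum_a\mu_a^t\ip{g_a}{\zeta_W}+\gamma_{t,j}
\ge\sum_a\mu_a^tE_k(\omega_a)+\Gamma_k(\mu^t)=E_k(\omega_{b_t}).
\]
The first equality also holds when $s_t=0$, since then $\gamma_{t,j}=0$.

Let $\omega'$ be the restriction of $\omega_a$ to $W\setminus D_W$. If $\omega'=0$, any block works. Otherwise, let $I_a$ be the block containing a median of $\omega'$ that has positive mass. No exhausted cut touches $I_a$.

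If $I_a$ is not the first block, let $k$ be the cut just before it. Then
\[
\omega'(W_k^-)=E_k(\omega')\le E_k(\omega_a)\le\ip{g_a}{\zeta_W}.
\]
The same bound holds for the mass of $\omega'$ after $I_a$. Adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:retract}
There is a vector $z_W$ in the span of the $v_{W,i}$, with $\norm{z_W}\le d_j$, such that
\begin{equation}\label{eq:keep}
\ip{g_a}{z_W}\ge\omega_a(W)-2\omega_a(W\setminus I_a)
\end{equation}
holds for every piece created before $W$, and fails for at most $5|W|/(5^{j-1}m)$ of the reply pieces $b_t$, $t\in W$.
\end{lemma}
\begin{proof}
Draw $(\rho,B)$ as in Lemma~\ref{lem:random} with $n=n_{j-1}$ and $M=5^{j-1}m$. Put $z=-\rho^{-1}\sum_{i\in B}v_{W,i}$. Then $\norm z^2=d_j/\rho\le d_j^2$ and $\ip{u_{W,i}}z=1-\ind_B(i)/\rho$. By \eqref{eq:structure},
\[
\ip{g_a}z=\omega_a(W)-\rho^{-1}\omega_a\{t\in W:i(W,t)\in B\}.
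\]
Both sides of \eqref{eq:keep} vanish for pieces created before $W$. For a piece created during $W$, let $S=\{i(W,t):t\in I_a\}$, and let $\xi$ be the image of $\omega_a|_{W\setminus I_a}$ under $t\mapsto i(W,t)$. Lemma~\ref{lem:random} shows that \eqref{eq:keep} fails with probability at most $5/M$. Fix an outcome in which the number of failing reply pieces is at most its expectation.
\end{proof}

This completes the definition of line~8. The total number of removed reply pieces is at most
\begin{equation}\label{eq:lies}
\sum_{j\ge1}\frac{5N}{5^{j-1}m}=\frac{25N}{4m}\le\frac{25T}{2m}\le q.
\end{equation}

\subsection{A short common descent direction}
For a window $W$, let $\mathcal S_W$ be the span of the $e_t,w_t$ with $t\in W$ and the $v_{W',i}$ with $W'\subseteq W$. Disjoint windows have orthogonal spaces. Call $\theta\in\mathcal S_W$ a \emph{certificate} for $W$ if
\begin{equation}\label{eq:cert}
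\ip{g_a}\theta\ge\omega_a(W)
\end{equation}
for all pieces left in the pool after the last round of $W$.

Inequality \eqref{eq:cert} then holds in every later pool. For a later main piece, both sides are zero. For a later reply piece $b_t$, both sides are averages over the pool, because $w_t\perp\theta$.

\begin{lemma}\label{lem:cert}
Every window $W$ of level $j\ge0$ has a certificate $\theta_W$ with
\begin{equation}\label{eq:ind}
(j+1)^2\norm{\theta_W}^2\le\sum_{t\in W}\Bigl(2-2^{-j}+\sum_{i=1}^j\bigl(18432\,\gamma_{t,i}+\tfrac A2\pi_{t,i}\bigr)\Bigr)\le A|W|.
\end{equation}
\end{lemma}
\begin{proof}
The second inequality follows from \eqref{eq:budget} and $A=40000$. We prove the first by induction. For $j=0$, take $\theta_W=\sum_{t\in W}e_t$.

For $j\ge1$, let $I$ range over the blocks of $W$, and consider
\[
\theta'=\sum_I\theta_I,\qquad\theta''=z_W+4\zeta_W+2\sum_{I\subseteq D_W}\theta_I.
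\]
Adding \eqref{eq:cert} over the blocks shows that $\theta'$ is a certificate. So is $\theta''$, since \eqref{eq:keep} and Lemma~\ref{lem:block} give, for every remaining piece,
\[
\ip{g_a}{\theta''}\ge\omega_a(W)-2\omega_a(W\setminus I_a)+4\ip{g_a}{\zeta_W}+2\omega_a(D_W)\ge\omega_a(W).
\]
The vector $z_W$ is orthogonal to the other terms of $\theta''$. The $\theta_I$ are mutually orthogonal, and $\norm{\theta_I}^2\le A|I|/j^2$ by induction. Hence, by \eqref{eq:costs},
\begin{align*}
3j\norm{\theta''}^2&\le3j\Bigl(d_j^2+32\norm{\zeta_W}^2+\frac{8A|D_W|}{j^2}\Bigr)\\
&\le\sum_{t\in W}\Bigl(2^{-j}+18432\,\gamma_{t,j}+\tfrac A2\pi_{t,j}\Bigr).
\end{align*}
The last step uses $|W|=d_j^2n_{j-1}$ and $3j2^j\le n_{j-1}$.

Let $\theta_W$ be the shorter of $\theta'$ and $\theta''$. Since $(j+1)^2\le j^2+3j$,
\[
(j+1)^2\norm{\theta_W}^2\le\sum_Ij^2\norm{\theta_I}^2+3j\norm{\theta''}^2.
\]
Inserting the first inequality of \eqref{eq:ind} for each block completes the induction.
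\end{proof}

\subsection{The hard function and the error of the output}
Choose a new vector $e_{N+1}$ that is also orthogonal to $\widehat x$. Let $\mathcal P$ be the final pool, and let $f$ be the envelope, as in Lemma~\ref{lem:moreau}, of
\[
h(y)=\max\Bigl\{-H,\ \ip{e_{N+1}}y-\Delta,\ \max_{a\in\mathcal P}\bigl(\ip{g_a}y-\phi_a\bigr)\Bigr\}.
\]

Suppose $b_r\in\mathcal P$. Since $\mathcal P\subseteq\mathcal A_r$ and $e_{N+1}\perp y_r$, Lemma~\ref{lem:consistent} gives $h(y_r)=h_r$ and $g_{b_r}\in\partial h(y_r)$. By Lemma~\ref{lem:moreau}, the reply in round $r$ is exactly $(f(x_r),\nabla f(x_r))$. In view of \eqref{eq:lies}, the transcript satisfies Assumption~\ref{ass:oracle} for this fixed $f$.

Let $\theta$ be the sum of $e_{N+1}$ and the certificates of all windows of level $J$. Then $\ip{e_{N+1}}\theta=1$ and $\ip{g_a}\theta\ge1$ for all $a\in\mathcal P$. Because $\phi_a\ge0$, we get $h(-H\theta)=-H$. Thus $-H\theta$ minimizes $f$, and $f^\star=-H$. Lemma~\ref{lem:cert} and $N\ge(J+1)^2$ give
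\[
\norm\theta^2\le1+\frac{AN}{(J+1)^2}\le\frac{(A+1)N}{(J+1)^2}.
\]
Hence $\norm{H\theta}\le R_0$, and Assumption~\ref{ass:f} holds.

Finally,
\[
f(\widehat x)\ge\min_y\Bigl\{\ip{e_{N+1}}y-\Delta+\tfrac12\norm{\widehat x-y}^2\Bigr\}=-\Delta-\tfrac12=-\frac H2.
\]
Using $H\le9(J+1)N$ and $N\le2T$, we conclude that
\[
\frac{f(\widehat x)-f^\star}{R_0^2}\ge\frac{(J+1)^2}{2H(A+1)N}\ge\frac{J+1}{72(A+1)T^2}
\ge\frac1{3\cdot10^6\,T^2}\log_5\frac{q\log_2T}{15T}.
\]
The last step uses $5^{J+1}m>\log_2T$ and $m\le15T/q$. Since $q\log_2T\ge75T$, this implies \eqref{eq:main}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}
We may assume $\psi(\kappa)\le\log\kappa$, and hence $\psi(\kappa)\le\sqrt\kappa$. Take
\[
q=\lceil\sqrt\kappa/\psi(\kappa)\rceil,\qquad T=\lceil(C+2)\sqrt\kappa\rceil\le(C+3)\sqrt\kappa.
\]
Then $q\le T$, and the algorithm makes at most $T$ queries. Since $\log T\ge\frac12\log\kappa$, Theorem~\ref{thm:main} gives
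\[
\log\Bigl(2+\frac{\log\kappa}{2(C+3)\psi(\kappa)}\Bigr)\le\frac{T^2}{c_0\kappa}\le\frac{(C+3)^2}{c_0}.
\]
Exponentiating proves the claim.\hfill$\square$

\section{Proof of Proposition~\ref{prop:upper}}
The notation of this appendix is independent of Section~\ref{sec:oracle}. Fix $\Lambda\ge4$, and put $\alpha=1/(12\Lambda)$ and $\lambda_j=L\Lambda^{-j}$. A \emph{task of level $j$} consists of a point $c$ and a function $F=f+\frac{\lambda_j}2\norm{\cdot-b}^2$ with $b$ known. Additive constants are ignored. A \emph{solution} is a point $x$ with
\begin{equation}\label{eq:test}
\norm{\nabla F(x)}\le\alpha\lambda_j\norm{x-c}.
\end{equation}

\subsection{Reduction to the preceding level}
We show that, for some integer $M=O(\sqrt\Lambda\log\Lambda)$, a task of level $0$ can be solved with $M$ correct gradients, and a task of level $j\ge1$ with $M$ solutions of tasks of level $j-1$. Let $x_F$ minimize $F$, and let $r=\norm{c-x_F}$.

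At level $0$, each gradient step of size $1/(2L)$ halves the distance to $x_F$. After $M$ steps from $c$, we have $\norm{\nabla F(x)}\le2^{1-M}Lr$ and $\norm{x-c}\ge r/2$. This gives \eqref{eq:test} once $2^M\ge4/\alpha$.

At level $j\ge1$, let $\beta=(\Lambda-1)\lambda_j$. Let $\Phi(z)$ and $P(z)$ be the minimum value and the minimizer of $F+\frac\beta2\norm{\cdot-z}^2$. The envelope $\Phi$ is $\beta$-smooth and $(\beta/\Lambda)$-strongly convex, it is minimized at $x_F$, and $P(z)=z-\nabla\Phi(z)/\beta$. Starting from $x_{-1}=x_0=c$, define
\begin{gather*}
v_i=x_{i-1}+\sqrt\Lambda\,(x_i-x_{i-1}),\qquad z_i=\frac{\sqrt\Lambda\,x_i+v_i}{\sqrt\Lambda+1},\\
V_i=\Phi(x_i)-\Phi(x_F)+\frac\beta{2\Lambda}\norm{v_i-x_F}^2.
\end{gather*}
The potential inequality for Nesterov's method states that, for arbitrary $x_{i-1}$ and $x_i$, the choice $x_{i+1}=P(z_i)$ gives $V_{i+1}\le(1-\Lambda^{-1/2})V_i$ \citep[Chapter~4]{accel}.

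We instead let $x_{i+1}$ solve the task of level $j-1$ with point $z_i$ and function $F+\frac\beta2\norm{\cdot-z_i}^2$. Strong convexity gives $\norm{x_{i+1}-P(z_i)}\le\alpha\norm{x_{i+1}-z_i}$. Therefore
\[
\norm{x_{i+1}-z_i}\le2\norm{P(z_i)-z_i}\le2\norm{z_i-x_F}\le2\sqrt{2\Lambda V_i/\beta}.
\]
Since $\norm{\nabla\Phi}^2\le2\beta(\Phi-\Phi(x_F))$, the quantity $\sqrt{V_{i+1}}$ is a $\sqrt\beta$-Lipschitz function of $x_{i+1}$. It follows that
\[
\sqrt{V_{i+1}}\le\Bigl(1-\frac1{2\sqrt\Lambda}+2\alpha\sqrt{2\Lambda}\Bigr)\sqrt{V_i}\le\Bigl(1-\frac1{4\sqrt\Lambda}\Bigr)\sqrt{V_i}.
\]
As $V_0\le\beta r^2$, a suitable $M=O(\sqrt\Lambda\log\Lambda)$ ensures $\norm{z_{M-1}-x_F}\le\alpha^2r$. Then $\norm{x_M-c}\ge r/2$ and
\[
\norm{\nabla F(x_M)}\le(\beta+\alpha\lambda_{j-1})\norm{x_M-z_{M-1}}\le2\Lambda\lambda_j\alpha^2r=\alpha\lambda_jr/6.
\]
Thus $x_M$ is a solution.

\subsection{Verification and the number of queries}
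Put $N_j=(2M)^{j+1}$. An \emph{attempt} at level $j$ runs the procedure above with recursive calls, and then queries its candidate $N_j/2$ times. It is accepted if more than half of these replies confirm \eqref{eq:test}. A call repeats attempts until one is accepted. Apart from rejected attempts nested inside it, an attempt uses exactly $N_j$ queries.

A rejected attempt at level $j$ has one of three causes.
\begin{enumerate}
\item Its candidate is a solution, and at least $N_j/4$ of its own verification replies are corrupted.
\item One of its recursive calls accepted a nonsolution, which takes more than $N_{j-1}/4$ corrupted replies in that verification.
\item It has level $0$, and one of its $M$ gradient steps used a corrupted reply.
\end{enumerate}
In each case we charge it at least $N_j/(8M)$ corrupted replies. No reply is charged twice, because a rejecting verification is charged only to its own attempt and an accepting one only to the parent attempt. A call at level $J$ therefore ends within $N_J+8Mq$ queries.

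Choose $\Lambda=\Lambda(\chi)$ so that $2M\le\Lambda^{1/\chi}$. Let $J\ge0$ be the least integer with $\Lambda^J\ge\kappa$ and $N_J\ge4q$. Then $N_J+8Mq=O_\chi(\kappa^{1/\chi}+q)$.

Run the task of level $J$ with $b=c=0$. Its output $x$ is confirmed by more than $q$ replies, so it satisfies \eqref{eq:test}. For a minimizer $x^\star$ with $\norm{x^\star}\le R$, convexity gives
\[
f(x)-f^\star\le\ip{\nabla f(x)}{x-x^\star}\le\lambda_J\bigl((1+\alpha)R\norm x-(1-\alpha)\norm x^2\bigr)\le\lambda_JR^2\le\varepsilon.
\]
This proves Proposition~\ref{prop:upper}.\hfill$\square$

\end{document}
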